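\documentclass[12pt]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mR}{\mathbb R}
\newcommand{\mcx}{\mathcal X}
\newcommand{\mcv}{\mathcal V}
\newcommand{\mcN}{\mathcal N}
\newcommand{\mcH}{\mathcal H}
\newcommand{\hV}{\widehat V}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hu}{\widehat u}
\newcommand{\hpi}{\widehat\pi}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\SubOpt}{\operatorname{SubOpt}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\clip}{\operatorname{clip}}

\title{A Short Proof of the Efficiency of Offline Reinforcement Learning
with Trajectory-Wise Reward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
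\maketitle

\begin{abstract}
In offline reinforcement learning with trajectory-wise reward, each recorded
episode is labeled by its total return only. Xu, Wang, Zou and Liang proposed
the neural algorithm PARTED for this problem. Their main theorem bounds its
suboptimality by $\tO(H\max\{\beta_1,\beta_2\}/\sqrt N)$ plus a finite-width
error, where $H$ is the horizon, $N$ is the number of episodes, and
$\beta_1,\beta_2$ are the penalty coefficients. We give a short proof of this
theorem. One vector of ridge regression weights controls the trained network,
its bias and its penalty. The penalty is uniformly small, so it can be treated
as a perturbation of the regression labels, and no pessimism argument is needed.
The only concentration theorem we use is Hoeffding's inequality in a Hilbert
space. The resulting bound holds for all nonnegative penalty coefficients and
has no finite-width term. It also replaces the original eigenvalue condition,
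which cannot hold as printed, by a weaker coverage condition that can.
\end{abstract}

\section{Introduction}

Many datasets for reinforcement learning (RL) record how well an episode went,
but not what each action earned. A natural response is to fit per-step rewards
whose sums match the observed returns, and then to plan with them. Xu, Wang, Zou
and Liang~\cite{xu} developed this approach for offline RL with overparameterized
neural networks. Their algorithm, PARTED, runs one regression for the rewards and
one per step for the transition values, and subtracts an uncertainty penalty for
each.

The proof of their main result \cite[Theorem 1]{xu} is long. For each kind of
regression it builds a finite-width approximation of the target, compares two
first-order optimality conditions, perturbs an inverse covariance matrix, and
applies a self-normalized inequality in a reproducing kernel Hilbert space
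(RKHS). It then establishes approximate pessimism, and only at the end uses the
coverage of the data. This paper shows that most of these steps disappear when
coverage is used first.

\subsection{Main Contributions}

We prove a suboptimality bound for the unmodified algorithm
(Theorem~\ref{thm}), and obtain the theorem of Xu et al.\ from it by
substitution (Corollary~\ref{cor1}). Two observations shorten the proof.

First, under uniform coverage, the feature of every state-action pair is nearly
a combination of the sample features with weights of norm $\mathcal O(N^{-1/2})$.
\emph{The same weights} work for the trained features and for the infinite-width
features. The former fact bounds the penalty, and the latter bounds the bias.
This gives one deterministic lemma for all the regressions in PARTED.

Second, a uniformly small penalty changes the labels of the next regression by a
uniformly small amount. Its sign and its form are then irrelevant. We need
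neither pessimism nor a cover of the class of penalties.

We use no lemma of \cite{xu}, and we prove the required facts about wide networks
directly. Section~\ref{sec:hyp} compares the hypotheses of the two papers,
including a regularity condition on the activation that \cite{xu} uses without
listing it.

\subsection{Related Works}

\textbf{Trajectory-Wise Reward RL.} Efroni, Merlis and Mannor~\cite{efroni}
analyzed least-squares reward estimation from returns in online tabular RL. The
analysis of PARTED combines the pessimistic value iteration of \cite{pevi} with
the neural analysis of \cite{yang}. Ren and Xie~\cite{ren} recently obtained sharp
rates under single-policy concentrability for an actor-critic method. Their
result concerns a different algorithm, and we know of no other proof of the
guarantee for PARTED.

\textbf{Offline RL.} The work closest to our second observation is that of Xiong
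et al.~\cite{xiong}. In linear MDPs with uniform coverage, they compare the
estimated value function with $V^*$ so that the cost of covering becomes a
lower-order term. We compare it with its own penalty-free version, which needs no
induction. Nguyen-Tang and Arora~\cite{viper} avoid covering in neural offline RL
with per-step rewards, through an algorithm that splits the data.

\textbf{Borrowed Tools.} Identity \eqref{eq:identity} below is the decomposition
of a Gaussian process posterior variance into worst-case bias and noise
\cite{kanagawa,vakili}. Bounding label perturbations by the $\ell_1$ norm of the
regression weights is standard for misspecified linear models
\cite{jin,lattimore}. Also standard are Hilbert space concentration for ridge
regression \cite{caponnetto} and sup-norm error propagation \cite{bt}. Our lemma
on wide networks follows the usual neural tangent kernel argument \cite{jacot,du},
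which counts the neurons whose inputs move appreciably. What we add is the way
these tools are combined.

\section{Preliminary and Problem Formulation}

\subsection{Episodic Markov Decision Process}

We consider a Markov decision process (MDP) with measurable state space
$\mathcal S$, finite action set $\mathcal A$, horizon $H$, transition kernels
$\mP_h$, and mean rewards $R_h:\mcx\to[0,1]$, where
$\mcx=\mathcal S\times\mathcal A$. Write
$(\mP_hV)(x)=\mE[V(s_{h+1})\mid x_h=x]$. The values of a policy $\pi$ lie in
$[0,H]$ and satisfy
\[
Q_h^\pi=R_h+\mP_hV_{h+1}^\pi,\qquad
V_h^\pi(s)=\sum_a\pi_h(a|s)Q_h^\pi(s,a),\qquad V_{H+1}^\pi=0 .
\]
An optimal policy $\pi^*$ has $V_h^{\pi^*}(s)=\max_aQ_h^{\pi^*}(s,a)$. We put
$\SubOpt(\pi,s)=V_1^{\pi^*}(s)-V_1^\pi(s)$.

\subsection{Trajectory-Wise Reward and Offline RL}

The data are $N$ i.i.d.\ pairs $(\tau_i,r(\tau_i))$ generated by a behavior
policy $\mu$. Here $\tau_i=(x_1^i,\dots,x_H^i)$ with $x_h^i=(s_h^i,a_h^i)$. The
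return $r(\tau_i)\in[0,H]$ has conditional mean $\sum_hR_h(x_h^i)$ given $\tau_i$.

\subsection{Overparameterized Neural Network}

As in \cite{xu}, each state-action pair is represented by a unit vector of
$\mR^d$, or by $0$ if it is a null pair. For $w=(w_1,\dots,w_{2m})\in\mR^{2md}$,
the network and its gradient feature are
\[
f(x,w)=\frac1{\sqrt{2m}}\sum_{q=1}^{2m}c_q\,\sigma(w_q^\top x),\qquad
\phi(x,w)=\frac1{\sqrt{2m}}\big(c_q\,\sigma'(w_q^\top x)\,x\big)_{q\le 2m}.
\]
The initialization is symmetric and independent of the data. For $q\le m$, the
signs $c_q$ and the vectors $w_{0,q}$ are drawn independently, from the uniform
law on $\{\pm1\}$ and from $p=N(0,I_d/d)$. Then $c_{q+m}=-c_q$ and
$w_{0,q+m}=w_{0,q}$, so that $f(\cdot,w_0)=0$. The signs are not trained.

\begin{assumption}\label{ass:act}
The activation $\sigma$ is an indefinite integral of a Borel function $\sigma'$
that is continuous almost everywhere and satisfies $|\sigma'|\le C_0$, where
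$C_0\ge1$.
\end{assumption}

This includes ReLU and $\tanh$. The infinite-width feature
$\psi(x)\in L^2(p;\mR^d)$ is the function $w\mapsto\sigma'(w^\top x)x$. Both
$\phi$ and $\psi$ have norm at most $C_0$, and
\begin{equation}\label{eq:mean}
\mE\langle\phi(x,w_0),\phi(x',w_0)\rangle=\langle\psi(x),\psi(x')\rangle .
\end{equation}
For $g:\mcx\to\mR$, the RKHS norm $\|g\|_\mcH$ is the least norm of an
$\ell\in L^2(p;\mR^d)$ with $g=\langle\psi(\cdot),\ell\rangle$.

\textbf{Notations.} We write $\|v\|_A=\sqrt{v^\top Av}$, and $\clip$ for the
projection of $\mR$ onto $[0,H]$. Norms without a subscript are Euclidean or
Hilbert norms. The letter $C$ denotes constants that depend only on $C_0$, and
$\tO$ hides logarithmic factors. Throughout,
\[
\lambda=1+1/N,\qquad U=H\sqrt{N/\lambda},\qquad
\delta=(5N^2H^5)^{-1},\qquad \iota=\log(2/\delta).
\]

\section{Algorithm}

We describe PARTED \cite[Algorithm 1]{xu}, with both regularization parameters
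equal to $\lambda$, in a notation that treats its regressions alike.

\textbf{Block Regression.} Take $k\le H$, an initialization $w_0$, inputs
$z_i=(x_{i1},\dots,x_{ik})\in\mcx^k$, and labels $y_i\in[0,H]$ for $i\le N$. Let
$\hu=(\hu_1,\dots,\hu_k)$ be a global minimizer of
\begin{equation}\label{eq:loss}
L(u)=\sum_{i=1}^N\Big(\sum_{l=1}^kf(x_{il},w_0+u_l)-y_i\Big)^2+\lambda\|u\|^2 .
\end{equation}
For $z=(x_1,\dots,x_k)$ put $\Phi(z,u)=(\phi(x_l,w_0+u_l))_{l\le k}$. The
\emph{query vector} $\Phi_j(x,u)$ has $\phi(x,w_0+u_j)$ in block $j$ and zeros
elsewhere. Let $\Sigma(u)=\lambda I+\sum_i\Phi(z_i,u)\Phi(z_i,u)^\top$. The
regression returns, for $j\le k$,
\[
\widehat g_j(x)=f(x,w_0+\hu_j),\qquad
\widehat b_j(x)=\|\Phi_j(x,\hu)\|_{\Sigma(\hu)^{-1}} .
\]
We write $\Phi(z)$, $\Phi_j(x)$ and $\Sigma$ for the values at $u=0$.

\textbf{Reward Redistribution.} Run the regression with $k=H$, $z_i=\tau_i$ and
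$y_i=r(\tau_i)$, from a symmetric initialization $\theta_0$, which may equal
$w_0$. Call its outputs $\widehat R_h$ and $b_{r,h}$, for $h\le H$.

\textbf{Penalized Value Iteration.} Set $\hV_{H+1}=0$. For $h=H,\dots,1$, run the
regression from $w_0$ with $k=1$, $z_i=x_h^i$ and $y_i=\hV_{h+1}(s_{h+1}^i)$. Call
its outputs $\widehat\mP_h\hV_{h+1}$ and $b_{v,h}$, and set
\[
\Gamma_h=\beta_1b_{r,h}+\beta_2b_{v,h},\qquad
\hQ_h=\clip\big(\widehat R_h+\widehat\mP_h\hV_{h+1}-\Gamma_h\big),\qquad
\hV_h(s)=\max_a\hQ_h(s,a).
\]
The output policy $\hpi_h$ is greedy with respect to $\hQ_h$.

\section{Main Results}

\subsection{Suboptimality of PARTED for General MDPs}

Let $\mcv$ be the class of penalty-free value functions
\[
s\mapsto\max_a\ \clip\big(\langle\phi((s,a),\theta_0),u\rangle
+\langle\phi((s,a),w_0),u'\rangle\big),\qquad \|u\|,\|u'\|\le U .
\]
Let $\mcv_\epsilon\subset\mcv$ be a smallest $\epsilon$-cover of $\mcv$ in the sup
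norm, and let $\mcN_\epsilon=|\mcv_\epsilon|$. These objects depend on the
initializations but not on the data.

\begin{assumption}\label{ass:real}
For all $h$ and all $V\in\mcv$, we have $\|R_h\|_\mcH\le B_r$ and
$\|\mP_hV\|_\mcH\le B_v$.
\end{assumption}

\begin{definition}[Coverage Coefficient]\label{def:kappa}
For each of the $H+1$ regressions, let $M=\mE_\mu[\Phi(z)\Phi(z)^\top]$ and
$S=M+(\lambda/N)I$. Let $\kappa$ be the least number in $[1,\infty)$ such that, in
each regression,
\[
\|\Phi_j(x)\|_{S^{-1}}^2\le\kappa\ \text{ for all $j$ and $x$},\qquad
\|\Phi(z)\|_{S^{-1}}^2\le H\kappa\ \text{ for $\mu$-almost every $z$}.
\]
\end{definition}

This coefficient is always finite, and it does not depend on the data. Let
$K_r=[\langle\Phi(\tau_i),\Phi(\tau_{i'})\rangle]_{i,i'\le N}$ be the Gram matrix
of the reward regression, and put $G=\log\det(I+K_r/\lambda)$.

\begin{theorem}\label{thm}
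Suppose Assumptions~\ref{ass:act} and~\ref{ass:real} hold, and fix $\epsilon>0$.
There is $m_0=m_0(\sigma,d,N,H)$ such that, for $m\ge m_0$, the following holds
with probability at least $1-(N^2H^4)^{-1}$. For all $\beta_1,\beta_2\ge0$ and all
$s\in\mathcal S$,
\begin{equation}\label{eq:main}
\SubOpt(\hpi,s)\le C\kappa H\left(
\frac{\beta_1+\beta_2+\sqrt H B_r+B_v+H\sqrt{(1+G)\iota+\log\mcN_\epsilon}}{\sqrt N}
+\epsilon\right).
\end{equation}
For ReLU, and for any fixed $\sigma$ with Lipschitz derivative, one can take
$m_0=\tO(dH^5N^{10})$.
\end{theorem}

To recover the theorem of Xu et al., we recall their notation. The class
$\mathcal F_{B_1,B_2}$ consists of the functions $\langle\psi(\cdot),\ell\rangle$
with $\|\ell(w)\|\le\min\{B_1,B_2\,p(w)\}$ for all $w$, where $p(w)$ is the density
of $p$. The matrix $K_{v,h}$ is the Gram matrix of the value regression at step
$h$. The number $\mcN_\epsilon^v$ is the largest, over $h$, of the
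$\epsilon$-covering numbers of certain enlargements of $\mcv$. In these, penalties
with coefficients in $[0,\beta_1]\times[0,\beta_2]$ are subtracted before
clipping. We use only that the enlargements contain $\mcv$.

\begin{corollary}[Theorem 1 of \cite{xu}]\label{cor1}
Suppose Assumption~\ref{ass:act} holds, $R_h\in\mathcal F_{a_1,a_2}$, and
$\mP_hV\in\mathcal F_{A_1,A_2}$ for all $V:\mathcal S\to[0,H]$, or just for all
$V\in\mcv$. Suppose that in each regression $\lambda_{\min}(M)\ge c_0>0$, or just
that this holds on the span of the query vectors. Let
$\epsilon=\sqrt{\lambda C_\epsilon}\,H/(2NC_\phi)$, where $C_\epsilon\ge1$ and
$C_\phi>0$, and let
\begin{align*}
\beta_1&\ge H\big(4a_2^2\lambda/d+2G+10\log(NH^2)\big)^{1/2},\\
\beta_2&\ge H\big(8A_2^2\lambda/d+4\max_h\log\det(I+K_{v,h}/\lambda)
+6C_\epsilon+16\log(NH^2\mcN_\epsilon^v)\big)^{1/2}.
\end{align*}
If $m\ge m_0$, then with probability at least $1-(N^2H^4)^{-1}$, for all $s$,
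\[
\SubOpt(\hpi,s)\le C'\sqrt\iota\ \frac{H\max\{\beta_1,\beta_2\}}{\sqrt N},
\]
where $C'$ depends only on the constants $C_0,c_0,C_\phi,a_1,A_1$.
\end{corollary}

The bound in \cite{xu} is $\tO(H\max\{\beta_1,\beta_2\}/\sqrt N)+\varepsilon_1$ for
sufficiently large $m$, where
\[
\varepsilon_1=\max\{\beta_1H^{5/3},\beta_2H^{7/6}\}\,\tO\big((N/m)^{1/12}\big)
+\tO\big(H^{17/6}N^{5/3}m^{-1/6}\big).
\]
Corollary~\ref{cor1} gives this bound with $\varepsilon_1$ deleted. The second
term of $\varepsilon_1$ drops below the trivial bound $H$ only when $m$ is of order
$H^{11}N^{10}$. Our explicit width is therefore no more demanding in $H$ and $N$.

The $\tO(D_{\rm eff}H^2/\sqrt N)$ rate of \cite[Corollary 1]{xu} follows as well.

\begin{corollary}[Finite Spectrum]\label{cor2}
In Theorem~\ref{thm}, treat $\kappa,B_r,B_v$ as constants. Suppose that the
trajectory features $\Phi(\tau)$, the features $\phi(x,\theta_0)$, and the features
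$\phi(x,w_0)$ each span a space of dimension at most $D_{\rm eff}$, where
$D_{\rm eff}\ge1$. Then, with the same probability,
\[
\SubOpt(\hpi,s)\le\tO\big(H(\beta_1+\beta_2+H\sqrt{D_{\rm eff}})/\sqrt N\big).
\]
In particular, $\beta_1,\beta_2=\tO(HD_{\rm eff})$ gives
$\tO(D_{\rm eff}H^2/\sqrt N)$.
\end{corollary}

\textbf{Discussion of Proof of Theorem~\ref{thm}.} The good events in our proof do
not involve $\beta_1,\beta_2$, so these coefficients may depend on the data, as
they do in Corollary~\ref{cor1}. The bias estimate holds over a whole RKHS ball at
once, so it applies to targets that depend on the initialization. We do not
reprove the intermediate claim of \cite{xu} that $\hQ_h$ is approximately
pessimistic. Also, our bound is linear in $\kappa$, whereas the appendix of
\cite{xu} displays the factor $c_0^{-1/2}$. The theorem there treats $c_0$ as an
absolute constant, so this difference does not affect it.

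\subsection{Comparison of the Hypotheses}\label{sec:hyp}

\textbf{Activation.} Assumption 1 of \cite{xu} asks that $\sigma'$ be bounded and
that $\sigma'(0)=0$. The proof of the lemma ``Approximation by Finite Sum'' in that
paper also takes $\sigma'$ to be Lipschitz. We drop the condition at $0$ and weaken
the Lipschitz condition to continuity almost everywhere.

\textbf{Coverage.} Assumption 3 of \cite{xu} asks that $\lambda_{\min}(M)\ge c_0$ on
the whole parameter space. This fails for every activation: under symmetric
initialization $\phi(x,w_0)$ has the form $(v,-v)$, so $M$ is singular. Read
literally, the printed theorem is therefore vacuous, and our continuity condition
removes no instance of it. Our proof makes no use of this defect. It is the reason
we work with $\kappa$, which the eigenvalue condition bounds, and which does stay
bounded in actual instances.

For an example, take ReLU and a finite MDP whose non-null pairs are orthonormal
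vectors. Let the null pairs be those of an absorbing state with zero reward.
Suppose that, at every step, each non-null pair has positive probability under
$\mu$ and leads to the absorbing state with positive probability. The nonzero
$\psi(x)$ are orthogonal with squared norm $1/2$, and $R_h$ and $\mP_hV$ vanish at
$0$ for $V\in\mcv$. So Assumption~\ref{ass:real} holds with $B_r=\sqrt{2d}$ and
$B_v=H\sqrt{2d}$. Let $p_{\min}$ be the least positive probability of a trajectory.
Every possible input $z$ has $p_{\min}\Phi(z)\Phi(z)^\top\preceq S$, and hence
$\|\Phi(z)\|_{S^{-1}}^2\le1/p_{\min}$. Each nonzero query vector is such a feature
or a difference of two of them: compare a trajectory absorbed after step $h$ with
the same trajectory absorbed one step earlier. Thus $\kappa\le4/p_{\min}$ for all
$N$ and $m$.

Uniform coverage is still a strong requirement. If episodes never stop early, for
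instance, a constant can be moved from one step's reward to another's without
changing any return.

\section{Conclusion}

The guarantee for PARTED follows from a sup-norm bound for ridge regression and
the elementary error recursion of value iteration. Under uniform coverage, the
only property of the penalty that matters is that it is small. A guarantee under
partial coverage would have to use pessimism, and is outside the scope of this
argument.

\appendices

\section{Proof Flow of Theorem~\ref{thm}}

We state three lemmas and deduce the theorem from them. Put
$\gamma=(HN^3)^{-1/2}$. Call an initialization $w_0$ \emph{regular} if, for all
$x,x'\in\mcx$ and $\|u\|\le U$,
\begin{align}
\|\phi(x,w_0+u)-\phi(x,w_0)\|&\le\gamma,\label{eq:grad}\\
|\langle\phi(x,w_0),\phi(x',w_0)\rangle-\langle\psi(x),\psi(x')\rangle|
&\le\gamma.\label{eq:kernel}
\end{align}
Since $f(x,w_0+u)=\int_0^1\langle\phi(x,w_0+tu),u\rangle\,dt$, inequality
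\eqref{eq:grad} implies
\begin{equation}\label{eq:lin}
|f(x,w_0+u)-\langle\phi(x,w_0),u\rangle|\le\gamma\|u\|\qquad\text{for }\|u\|\le U .
\end{equation}
These bounds apply to every trained block, because
$\lambda\|\hu\|^2\le L(\hu)\le L(0)\le NH^2$ gives $\|\hu\|\le U$.

The first lemma is deterministic. It is proved in Appendix~\ref{app:reg}.

\begin{lemma}\label{lem:reg}
Consider a block regression with a regular initialization and $N\ge H$. Suppose
that $\|\Phi_j(x)\|_{\Sigma^{-1}}\le\eta$ for all $j$ and $x$, where
$\eta\ge N^{-1/2}$. Then $\|\widehat b_j\|_\infty\le5\eta$ for all $j$. Suppose
further that
\[
y_i=\sum_{l=1}^kg_l(x_{il})+\xi_i+e_i,\qquad
\sum_{l=1}^k\|g_l\|_\mcH^2\le B^2,\qquad |e_i|\le\Delta .
\]
Then, for all $j$,
\[
\|\widehat g_j-g_j\|_\infty\le
\eta\Big(4H+3B+\Big\|\sum_i\xi_i\Phi(z_i)\Big\|_{\Sigma^{-1}}+\sqrt N\Delta\Big).
\]
\end{lemma}

The second lemma handles the randomness of the data. It is proved in
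Appendix~\ref{app:data}.

\begin{lemma}\label{lem:data}
Fix the initializations, and suppose $N\ge32H^2\kappa^2\iota$. With probability at
least $1-(2H+1)\delta$, all of the following hold.
\begin{enumerate}
\item[(a)] In every regression, $\|\Phi_j(x)\|_{\Sigma^{-1}}\le\sqrt{2\kappa/N}$
for all $j$ and $x$.
\item[(b)] In the reward regression, with $\xi_i=r(\tau_i)-\sum_hR_h(x_h^i)$,
\[
\Big\|\sum_i\xi_i\Phi(z_i)\Big\|_{\Sigma^{-1}}\le H\sqrt{2G\iota}.
\]
\item[(c)] In the value regression at each step $h<H$, for each $V\in\mcv_\epsilon$,
with $\xi_i=V(s_{h+1}^i)-(\mP_hV)(x_h^i)$,
\[
\Big\|\sum_i\xi_i\Phi(z_i)\Big\|_{\Sigma^{-1}}\le
2H\sqrt{\kappa(\iota+\log\mcN_\epsilon)}.
\]
\end{enumerate}
\end{lemma}

The third lemma handles the randomness of the network. It is proved in
Appendix~\ref{app:net}.

\begin{lemma}\label{lem:net}
There is $m_0$ as in Theorem~\ref{thm} such that, for $m\ge m_0$, a symmetric
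initialization is regular with probability at least $1-\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}]
Condition on regular $\theta_0$ and $w_0$. If $N<32H^2\kappa^2\iota$, then
\eqref{eq:main} follows from $\SubOpt\le H$. Otherwise, work on the event of
Lemma~\ref{lem:data}. The total failure probability is at most
$(2H+3)\delta\le(N^2H^4)^{-1}$. Lemma~\ref{lem:reg} now applies to all the
regressions, with $\eta=\sqrt{2\kappa/N}$. Writing $\beta=\beta_1+\beta_2$, we get
\begin{equation}\label{eq:reward}
\|\Gamma_h\|_\infty\le5\beta\eta,\qquad
\|\widehat R_h-R_h\|_\infty\le\eta\big(4H+3\sqrt HB_r+H\sqrt{2G\iota}\big).
\end{equation}

Let $h<H$. In the definition of $\hV_{h+1}$, delete the penalty and replace the two
networks by their linearizations. The result lies in $\mcv$. By \eqref{eq:lin} and
\eqref{eq:reward}, it is within $5\beta\eta+2\gamma U$ of $\hV_{h+1}$, and
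$\gamma U\le H\eta$. Hence some $V\in\mcv_\epsilon$ satisfies
\[
\|\hV_{h+1}-V\|_\infty\le\Delta:=(5\beta+2H)\eta+\epsilon .
\]
Apply Lemma~\ref{lem:reg} with $g_1=\mP_hV$, with $\xi_i$ as in
Lemma~\ref{lem:data}(c), and with $e_i=(\hV_{h+1}-V)(s_{h+1}^i)$. Since
$\|\mP_hV-\mP_h\hV_{h+1}\|_\infty\le\Delta$, this gives
\begin{equation}\label{eq:value}
\|\widehat\mP_h\hV_{h+1}-\mP_h\hV_{h+1}\|_\infty\le
\eta\Big(4H+3B_v+2H\sqrt{\kappa(\iota+\log\mcN_\epsilon)}\Big)
+(1+\sqrt{2\kappa})\Delta .
\end{equation}
For $h=H$ the labels vanish, and \eqref{eq:value} follows by taking $g_1=0$ and
$\xi_i=e_i=0$.

Let $E$ be the sum of the three right-hand sides in \eqref{eq:reward} and
\eqref{eq:value}. Clipping is nonexpansive and fixes $Q_h^\pi$. So, for every
policy $\pi$,
\[
\|\hQ_h-Q_h^\pi\|_\infty\le E+\|\hV_{h+1}-V_{h+1}^\pi\|_\infty .
\]
For $\pi=\pi^*$, both $\hV_h$ and $V_h^\pi$ are maxima over actions. For
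$\pi=\hpi$, both are averages under $\hpi_h$. In either case
$\|\hV_h-V_h^\pi\|_\infty\le\|\hQ_h-Q_h^\pi\|_\infty$, and backward induction gives
$\|\hV_1-V_1^\pi\|_\infty\le HE$. Therefore $\SubOpt(\hpi,s)\le2HE$. Substituting
$\eta$ and $\Delta$, and using $\kappa,\iota\ge1$, yields \eqref{eq:main}.
\end{proof}

\section{Proofs of Corollaries~\ref{cor1} and~\ref{cor2}}

\begin{proof}[Proof of Corollary~\ref{cor1}]
Assumption~\ref{ass:real} holds with $B_r=a_1$ and $B_v=A_1$. The vectors
$\Phi_j(x)$ and $\Phi(z)$ lie in the span of the query vectors, and their squared
norms are at most $C_0^2$ and $HC_0^2$. Hence $\kappa\le\max\{1,C_0^2/c_0\}$. An
$\epsilon$-cover of a class containing $\mcv$ yields a $2\epsilon$-cover inside
$\mcv$ that is no larger, so $\mcN_{2\epsilon}\le\mcN_\epsilon^v$. The conditions on
the coefficients give
\[
H\sqrt G\le\beta_1,\qquad H\le\beta_2,\qquad
H\sqrt{\log\mcN_{2\epsilon}}\le\beta_2,\qquad 2\epsilon\le\beta_2/(NC_\phi).
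\]
Now apply Theorem~\ref{thm} with $2\epsilon$ in place of $\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
The matrix $K_r$ has rank at most $D_{\rm eff}$ and trace at most $C_0^2HN$. Hence
$G\le D_{\rm eff}\log(1+C_0^2HN)$. In the definition of $\mcv$, we may project $u$
and $u'$ onto the spans of the features. Covering the two resulting balls at radius
$1/(2C_0N)$ gives $\mcN_{1/N}\le(1+4C_0UN)^{2D_{\rm eff}}$. Apply
Theorem~\ref{thm} with $\epsilon=1/N$.
\end{proof}

\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

Fix $j$ and $x$. We use $1\le\lambda\le2$, $\sqrt{HN}\gamma=1/N$, and
$HN\gamma=\sqrt{H/N}\le1$.

\textbf{Step I: the weights.} Define
\[
\alpha_i=\Phi(z_i)^\top\Sigma^{-1}\Phi_j(x),\qquad
\Res(\Phi)=\Phi_j(x)-\sum_i\alpha_i\Phi(z_i).
\]
Since $\sum_i\Phi(z_i)\Phi(z_i)^\top=\Sigma-\lambda I$, we have
$\Res(\Phi)=\lambda\Sigma^{-1}\Phi_j(x)$ and
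\begin{equation}\label{eq:identity}
\|\alpha\|^2+\lambda^{-1}\|\Res(\Phi)\|^2=\|\Phi_j(x)\|_{\Sigma^{-1}}^2\le\eta^2 .
\end{equation}
Thus $\|\alpha\|\le\eta$ and $\|\Res(\Phi)\|\le\sqrt2\eta$. Also
$\|\alpha\|_1\le\sqrt N\eta$, and so $1+\|\alpha\|_1\le2\sqrt N\eta$. In the next two
steps we change the feature map in $\Res$ and keep $\alpha$ fixed.

\textbf{Step II: the penalty.} Let $\widehat\Phi$ denote the features at $\hu$. By
\eqref{eq:grad}, each vector in $\Res$ moves by at most $\sqrt H\gamma$. Hence
\[
\|\Res(\widehat\Phi)\|\le\sqrt2\eta+\sqrt H\gamma\,(1+\|\alpha\|_1)\le4\eta .
\]
Let $X$ have rows $\widehat\Phi(z_i)^\top$. Then
$\widehat\Phi_j(x)=X^\top\alpha+\Res(\widehat\Phi)$ and
$\Sigma(\hu)=\lambda I+X^\top X$. Since $X\Sigma(\hu)^{-1}X^\top\preceq I$ and
$\Sigma(\hu)^{-1}\preceq I$, the triangle inequality gives
\[
\widehat b_j(x)\le\|\alpha\|+\|\Res(\widehat\Phi)\|\le5\eta .
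\]

\textbf{Step III: the bias.} Let $\Psi$ be the block features built from $\psi$.
Expand $\|\Res(\Psi)\|^2$ into inner products. By \eqref{eq:kernel}, each of them is
within $H\gamma$ of its counterpart for $\Phi$. Hence
\[
\|\Res(\Psi)\|^2\le2\eta^2+H\gamma\,(1+\|\alpha\|_1)^2\le6\eta^2 .
\]
Write $g_l=\langle\psi(\cdot),\ell_l\rangle$, where $\ell=(\ell_1,\dots,\ell_k)$ has
norm at most $B$. Then
\begin{equation}\label{eq:bias}
\Big|g_j(x)-\sum_i\alpha_i\sum_lg_l(x_{il})\Big|
=|\langle\Res(\Psi),\ell\rangle|\le3B\eta .
\end{equation}

\textbf{Step IV: the prediction.} Let
$\bar L(u)=\sum_i(\langle\Phi(z_i),u\rangle-y_i)^2+\lambda\|u\|^2$. Its minimizer
$\bar u=\Sigma^{-1}\sum_iy_i\Phi(z_i)$ satisfies
$\langle\Phi_j(x),\bar u\rangle=\sum_i\alpha_iy_i$. Moreover
$\bar L(\bar u)\le\bar L(0)\le NH^2$, so $\|\bar u\|\le U$.

Both $L(u)^{1/2}$ and $\bar L(u)^{1/2}$ are Euclidean norms of vectors, and the two
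vectors differ only in their $N$ prediction errors. For $\|u\|\le U$,
\eqref{eq:lin} bounds each difference by $\gamma\sum_l\|u_l\|\le\sqrt H\gamma U$. So
the two norms differ by at most $\sqrt{HN}\gamma U\le H/\sqrt N$. From
$L(\hu)\le L(\bar u)$ we obtain
$\bar L(\hu)^{1/2}\le\bar L(\bar u)^{1/2}+2H/\sqrt N$. Since $\bar L$ is quadratic,
\[
\|\hu-\bar u\|_\Sigma^2=\bar L(\hu)-\bar L(\bar u)\le4H^2+4H^2/N\le8H^2 .
\]
By \eqref{eq:lin} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:pred}
\Big|\widehat g_j(x)-\sum_i\alpha_iy_i\Big|
\le\gamma U+\eta\|\hu-\bar u\|_\Sigma\le4H\eta .
\end{equation}
Finally,
\[
\Big|\sum_i\alpha_i\xi_i\Big|\le\eta\Big\|\sum_i\xi_i\Phi(z_i)\Big\|_{\Sigma^{-1}},
\qquad \Big|\sum_i\alpha_ie_i\Big|\le\sqrt N\eta\Delta .
\]
Adding these two bounds to \eqref{eq:bias} and \eqref{eq:pred} proves the
lemma.\hfill$\square$

\section{Proof of Lemma~\ref{lem:data}}\label{app:data}

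We use Hoeffding's inequality in the form due to Pinelis
\cite[Theorem 3.5]{pinelis}. Let $X_1,\dots,X_n$ be independent centered random
vectors in a separable Hilbert space, with $\|X_i\|\le t_i$ for constants $t_i$.
Then, for $\delta'\in(0,1)$, with probability at least $1-\delta'$,
\begin{equation}\label{eq:hoeffding}
\Big\|\sum_iX_i\Big\|\le\Big(2\log(2/\delta')\sum_it_i^2\Big)^{1/2}.
\end{equation}

For (a), fix a regression and put $\zeta_i=S^{-1/2}\Phi(z_i)$. Then
\[
\frac1NS^{-1/2}\Sigma S^{-1/2}-I
=\frac1N\sum_i\big(\zeta_i\zeta_i^\top-\mE\zeta_i\zeta_i^\top\big).
\]
Each summand has Frobenius norm at most $2H\kappa$. By \eqref{eq:hoeffding}, with
probability at least $1-\delta$ the average has norm at most
$H\kappa\sqrt{8\iota/N}\le1/2$. Then $\Sigma\succeq NS/2$, which gives (a).

For (b) and (c), condition on the inputs $z_1,\dots,z_N$ of the regression in
question. This fixes $\Sigma$. The $\xi_i$ are conditionally independent and
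centered, and $|\xi_i|\le H$. Apply \eqref{eq:hoeffding} to
$X_i=\xi_i\Sigma^{-1/2}\Phi(z_i)$. With probability at least $1-\delta'$,
\[
\Big\|\sum_i\xi_i\Phi(z_i)\Big\|_{\Sigma^{-1}}\le H\sqrt{2T\log(2/\delta')},
\qquad T=\sum_i\|\Phi(z_i)\|_{\Sigma^{-1}}^2 .
\]
For (b), take $\delta'=\delta$. Here
$T=\operatorname{tr}\big(K_r(K_r+\lambda I)^{-1}\big)\le G$, because
$t/(1+t)\le\log(1+t)$ for $t\ge0$. For (c), take $\delta'=\delta/\mcN_\epsilon$ for
each pair $(h,V)$. Here each $\Phi(z_i)$ is itself a query vector, so $T\le2\kappa$
on the event (a). The failure probabilities of (a), (b) and (c) add up to at most
$(H+1)\delta+\delta+(H-1)\delta$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

All features vanish at $x=0$, so we consider unit vectors only. Write
$\phi(x)=\phi(x,w_0)$, and let $t\in(0,1)$ be chosen below. For $\rho>0$ put
\[
\omega(a)=\sup_{|a'-a|<\rho}|\sigma'(a')-\sigma'(a)|^2\le4C_0^2 .
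\]
By Assumption~\ref{ass:act} and dominated convergence, we can fix $\rho$ so that
$\mE\,\omega(Z)\le t^2$ for $Z\sim N(0,1/d)$. Take $m$ so large that
\begin{equation}\label{eq:width}
m\ge C\max\big\{\delta^{-1},\ (U+1)^2(\rho t)^{-2},\ t^{-4}d\log(3m)\big\}.
\end{equation}
Let $Y$ be a $(1/m)$-net of the unit sphere with $|Y|\le(3m)^d$. Consider the event
that $\|w_0\|\le m$ and that, for all $y,y'\in Y$,
\begin{equation}\label{eq:net}
\frac1m\sum_{q\le m}\omega(w_{0,q}^\top y)\le2t^2,\qquad
|\langle\phi(y),\phi(y')\rangle-\langle\psi(y),\psi(y')\rangle|\le t .
\end{equation}
Since $\mE\|w_0\|^2=2m$, the condition $\|w_0\|\le m$ fails with probability at most
$2/m$. Each condition in \eqref{eq:net} concerns an average of $m$ bounded i.i.d.\
variables. By \eqref{eq:mean} and the scalar case of \eqref{eq:hoeffding}, the
probability that any of them fails is at most $4(3m)^{2d}e^{-mt^4/C}$. This is at
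most $1/m$ if the constant in \eqref{eq:width} is large enough. So the event has
probability at least $1-3/m\ge1-\delta$.

On this event, take a unit vector $x$, a nearest point $y\in Y$, and $\|u\|\le U$.
The vector with entries $(w_{0,q}+u_q)^\top x-w_{0,q}^\top y$ has norm at most $U+1$.
So at most $(U+1)^2/\rho^2$ of its entries have absolute value $\rho$ or more. Bound
the squared change in $\sigma'$ by $4C_0^2$ for these neurons, and by
$\omega(w_{0,q}^\top y)$ for the others. This gives
\begin{equation}\label{eq:osc}
\|\phi(x,w_0+u)-\phi(y)\|^2
\le4t^2+\frac{4C_0^2(U+1)^2}{m\rho^2}+2C_0^2\|x-y\|^2\le Ct^2 .
\end{equation}
Set $u=0$ and take expectations, using the bound $4C_0^2$ off the event. By
\eqref{eq:mean},
\[
\|\psi(x)-\psi(y)\|^2=\mE\|\phi(x)-\phi(y)\|^2\le Ct^2+12C_0^2/m\le Ct^2 .
\]
Applying \eqref{eq:osc} at $u$ and at $0$ bounds the left side of \eqref{eq:grad} by
$Ct$. Moving $x$ and $x'$ to the net and using \eqref{eq:net} bounds the left side of
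\eqref{eq:kernel} by $Ct$. The choice $t=\gamma/C$ therefore makes $w_0$ regular.

For ReLU, $\mE\,\omega(Z)\le\Pr(|Z|\le\rho)\le\rho\sqrt d$, so $\rho=t^2/\sqrt d$
works. If $\sigma'$ is $L_\sigma$-Lipschitz, then $\rho=t/L_\sigma$ works. In both
cases \eqref{eq:width} holds for all $m\ge m_0$, with
$m_0=\tO(dH^5N^{10})$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{xu} T.~Xu, Y.~Wang, S.~Zou, and Y.~Liang, ``Provably efficient offline
reinforcement learning with trajectory-wise reward,'' \emph{IEEE Trans. Inf.
Theory}, 2024. Statements and numbering refer to arXiv:2206.06426.

\bibitem{efroni} Y.~Efroni, N.~Merlis, and S.~Mannor, ``Reinforcement learning with
trajectory feedback,'' in \emph{AAAI}, 2021.

\bibitem{pevi} Y.~Jin, Z.~Yang, and Z.~Wang, ``Is pessimism provably efficient for
offline RL?,'' in \emph{ICML}, 2021.

\bibitem{yang} Z.~Yang, C.~Jin, Z.~Wang, M.~Wang, and M.~I. Jordan, ``On function
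approximation in reinforcement learning: Optimism in the face of large state
spaces,'' arXiv:2011.04622, 2020.

\bibitem{ren} X.~Ren and T.~Xie, ``When does trajectory-level supervision permit
efficient offline reinforcement learning?,'' arXiv:2606.18531, 2026.

\bibitem{xiong} W.~Xiong, H.~Zhong, C.~Shi, C.~Shen, L.~Wang, and T.~Zhang, ``Nearly
minimax optimal offline reinforcement learning with linear function approximation:
Single-agent MDP and Markov game,'' in \emph{ICLR}, 2023.

\bibitem{viper} T.~Nguyen-Tang and R.~Arora, ``VIPeR: Provably efficient algorithm
for offline RL with neural function approximation,'' in \emph{ICLR}, 2023.

\bibitem{kanagawa} M.~Kanagawa, P.~Hennig, D.~Sejdinovic, and B.~K. Sriperumbudur,
``Gaussian processes and kernel methods: A review on connections and
equivalences,'' arXiv:1807.02582, 2018.

\bibitem{vakili} S.~Vakili, N.~Bouziani, S.~Jalali, A.~Bernacchia, and D.-S. Shiu,
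``Optimal order simple regret for Gaussian process bandits,'' in \emph{NeurIPS},
2021.

\bibitem{jin} C.~Jin, Z.~Yang, Z.~Wang, and M.~I. Jordan, ``Provably efficient
reinforcement learning with linear function approximation,'' in \emph{COLT}, 2020.

\bibitem{lattimore} T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz, ``Learning with good
feature representations in bandits and in RL with a generative model,'' in
\emph{ICML}, 2020.

\bibitem{caponnetto} A.~Caponnetto and E.~De~Vito, ``Optimal rates for the regularized
least-squares algorithm,'' \emph{Found. Comput. Math.}, vol.~7, pp.~331--368, 2007.

\bibitem{bt} D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Neuro-Dynamic Programming}.
Athena Scientific, 1996.

\bibitem{jacot} A.~Jacot, F.~Gabriel, and C.~Hongler, ``Neural tangent kernel:
Convergence and generalization in neural networks,'' in \emph{NeurIPS}, 2018.

\bibitem{du} S.~S. Du, X.~Zhai, B.~P\'oczos, and A.~Singh, ``Gradient descent provably
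optimizes over-parameterized neural networks,'' in \emph{ICLR}, 2019.

\bibitem{pinelis} I.~Pinelis, ``Optimum bounds for the distributions of martingales in
Banach spaces,'' \emph{Ann. Probab.}, vol.~22, no.~4, pp.~1679--1706, 1994.

\end{thebibliography}

\end{document}
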